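\documentclass[10pt]{article}
\usepackage[left=3.5cm, right=3.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*),font=\itshape}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hg}{\hat{\nabla}}
\newcommand{\B}{\mathcal{B}}

\title{Shrinking Boxes: A Short Convergence Proof for ZO-JADE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence of ZO-JADE, the method of Maritan and Schenato by which a network of agents minimizes a strongly convex average cost from function values alone. The original argument for its semi-global exponential convergence goes through a singular perturbation theorem, converse Lyapunov theorems and the implicit function theorem. We give an elementary proof, about two pages long with all auxiliary estimates included. One expansion of the update shows that each iteration maps a thin box around consensus into a smaller copy of itself, and continuity at step size zero brings the iterates into the first box. The proof covers every finite-difference radius allowed in the original theorem and yields the explicit factor $1-\epsilon/(4\kappa)$ per iteration, where $\epsilon$ is the step size and $\kappa$ the condition number. We also state the hypotheses that the original argument uses tacitly, show that they cannot be dropped, and replace its Lyapunov function, which need not decrease.
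\end{abstract}

\section{Introduction}

When costs can be evaluated but not differentiated, each query should be put to as much use as possible. The $2d$ values that form a central-difference gradient in dimension $d$, together with the value at the center, also estimate the diagonal of the Hessian. The algorithm ZO-JADE of Maritan and Schenato \cite{jade} averages both estimates over a network and uses them in a Jacobi step. The main result of that paper, \cite[Theorem~2]{jade}, is that for small step sizes the agents converge semi-globally and exponentially fast to the zero $\Gamma(\mu)$ of the gradient estimator.

Results of this kind are usually proved in one of two ways. The first is separation of time-scales, used by \cite{nrc} for the Newton--Raphson consensus from which ZO-JADE descends. A general discrete-time theorem is given in \cite{bof}, a framework for distributed algorithms with Lipschitz updates in \cite{unify}, and an operator-theoretic treatment in \cite{operator}. The argument of \cite{jade}, the only one for ZO-JADE that we know of, extends the theorem of \cite{bof}. It obtains Lyapunov functions for the fast and slow dynamics from the results of that paper and bounds the cross terms in the increment of their sum. The second way, as in \cite{quli}, couples the consensus, tracking and optimality errors by a $3\times3$ matrix and estimates its spectral radius. Recently \cite{giant} used it in place of time-scale separation for Network-GIANT, measuring optimality by the square root of the cost gap. That analysis is the closest to ours.

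It does not cover ZO-JADE, however. Network-GIANT uses exact gradients and inverts local Hessians that are bounded below in advance. ZO-JADE uses a biased field, which need not be a gradient, and divides by a tracked variable, which can change sign. Its update is not globally Lipschitz, so a matrix inequality would have to be accompanied by a proof that the iterates stay where the inequality is valid.

Our observation is that this invariance argument can do the whole job. We keep the three errors of \cite{quli} and bound them by $w$, $\delta w$ and $\delta^2w$. For small $\delta$ the denominators are positive on the resulting box, and one iteration multiplies $w$ by a fixed factor less than one. No spectral radius is estimated and no stability theorem is invoked. Beyond calculus and compactness we use only the contraction principle. The ingredients have well-known origins. Boxes are the sublevel sets of the max-type Lyapunov functions of small-gain theory \cite{drw}, and treating an initial layer by continuous dependence is classical \cite{khalil}. The cost itself is the Lyapunov function for exact Jacobi descent in \cite{nrc}, and we absorb the bias by passing to its Bregman divergence \cite{bregman}.

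\textit{Notation}: The symbols $\odot$ and $\oslash$ stand for entrywise product and division, $e_k$ for a coordinate vector and $\one$ for the all-ones vector. Local vectors $v_1,\dots,v_n$ are stacked as the rows of a matrix $v$, with mean $\bar v=\frac1n\sum_i v_i$ and disagreement $\tilde v=v-\one\bar v^T$. The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for stacked variables, and the operator norm otherwise.

\section{Problem Formulation}

Each of $n$ agents can evaluate its own cost $f_i:\R^d\to\R$, and together they look for the minimizer $x^\star$ of $f=\frac1n\sum_i f_i$. As in \cite{jade}, convexity is required of the average only.

\begin{assumption}[Global cost]\label{as:cost}
The function $f$ is of class $C^3$ and $mI\le\nabla^2f\le L_1I$ on $\R^d$, with $m>0$. Its second and third derivatives are Lipschitz with constants $L_2$ and $L_3$. We put $\kappa=L_1/m$.
\end{assumption}

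\begin{assumption}[Consensus matrix]\label{as:net}
The agents mix their variables with a symmetric doubly stochastic matrix $P$ such that $\rho\coloneqq\|P-\frac1n\one\one^T\|<1$.
\end{assumption}

The inequality $\rho<1$ says that repeated mixing reaches consensus, which is how \cite{jade} uses its network assumption. It holds on a connected graph with positive edge weights whenever some $p_{ii}>0$, in particular for the Metropolis--Hastings weights. We need only that $P$ preserves means and that $\|\widetilde{Pv}\|\le\rho\|\tilde v\|$.

\section{Zeroth-order Oracles}

For a fixed radius $\mu>0$, the estimators of the gradient and of the Hessian diagonal are the vectors with entries
\[
[\hg f(u)]_k=\frac{f(u+\mu e_k)-f(u-\mu e_k)}{2\mu},\qquad
[\hg^2 f(u)]_k=\frac{f(u+\mu e_k)-2f(u)+f(u-\mu e_k)}{\mu^2},
\]
and likewise for each $f_i$. The proof in \cite{jade} takes the local estimators to be globally Lipschitz. The following weaker property is enough for us. It holds whenever each $f_i$ is convex or of class $C^1$.

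\begin{assumption}[Local oracles]\label{as:loc}
The maps $\hg f_i$ and $\hg^2f_i$ are Lipschitz on bounded sets.
\end{assumption}

Throughout, the radius satisfies
\begin{equation}\label{eq:mu}
\sqrt d\,L_3\,\mu^2\le 3m^2/L_1 .
\end{equation}

\begin{remark}
For $L_3\neq0$, the proof of \cite[Theorem~2]{jade} imposes, among other conditions, $dL_3\mu^2\le6(\sqrt{L_1^2+m^2}-L_1)$. The right-hand side is at most $3m^2/L_1$, so every radius allowed there satisfies \eqref{eq:mu}.
\end{remark}

The next lemma, proved in Appendix~\ref{app:est}, identifies the limit point and a function that decreases along the Jacobi direction $-N$, where
\[
N(u)\coloneqq\hg f(u)\oslash\hg^2f(u).
\]

\begin{lemma}\label{lem:est}
Under Assumption~\ref{as:cost} and \eqref{eq:mu}, the following hold.
\begin{enumerate}
\item All entries of $\hg^2f$ lie in $[m,L_1]$.
\item The map $\hg f$ has exactly one zero $\Gamma=\Gamma(\mu)$, and $\|\Gamma-x^\star\|\le\sqrt d\,L_2\mu^2/(6m)$.
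\item The function $V(u)\coloneqq f(u)-f(\Gamma)-\nabla f(\Gamma)^T(u-\Gamma)$ satisfies, for all $u$,
\[
\nabla V(u)^TN(u)\ge V(u)/\kappa,\qquad \|N(u)\|\le2\|\nabla V(u)\|/m .
\]
\end{enumerate}
\end{lemma}

Since $V$ has the same Hessian as $f$ and has minimum $V(\Gamma)=0$, it obeys the usual inequalities for smooth strongly convex functions:
\begin{equation}\label{eq:V}
\frac m2\|u-\Gamma\|^2\le V(u)\le\frac{\|\nabla V(u)\|^2}{2m},\qquad
m\|u-\Gamma\|\le\|\nabla V(u)\|\le L_1\|u-\Gamma\| .
\end{equation}

\section{The algorithm}

In ZO-JADE, agent $i$ evaluates at its current point $x_i$ the pair
\[
q_i(u)\coloneqq\bigl(\hg^2f_i(u)\odot u-\hg f_i(u),\ \hg^2f_i(u)\bigr)\in\R^{2d},
\]
called $(g_i,h_i)$ in \cite{jade}. It tracks the network average of these pairs with a variable $s_i=(y_i,z_i)$ and moves toward the ratio $R(s_i)\coloneqq y_i\oslash z_i$. Let $q(x)$ and $R(s)$ have rows $q_i(x_i)$ and $R(s_i)$. With step size $\epsilon$, one iteration is the map $(x,s)\mapsto(x^+,s^+)$ given by
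\begin{equation}\label{eq:alg}
x^+=(1-\epsilon)Px+\epsilon R(s),\qquad s^+=P\bigl(s+q(x^+)-q(x)\bigr),
\end{equation}
started from $x(0)$ and $s(0)=Pq(x(0))$. This is the algorithm of \cite{jade} with one index shifted: our $s(t)$ is the pair $(y(t+1),z(t+1))$ of that paper.

Taking means and disagreements in the second equation, we see that an iteration preserves the identity
\begin{equation}\label{eq:track}
\bar s=\overline{q(x)},
\end{equation}
which therefore holds along every run, and that
\begin{equation}\label{eq:stilde}
\|\tilde s^+\|\le\rho\|\tilde s\|+\|q(x^+)-q(x)\| .
\end{equation}

An iteration is defined only if no entry of $z$ is zero. We call $x(0)$ \emph{admissible} if the run from $x(0)$ with $\epsilon=0$ is defined at all times. In \cite{jade} the system is taken to be defined everywhere (this is a hypothesis of Theorem~1 there), in which case every initial condition is admissible.

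\section{Convergence analysis}

For $0<\delta<1$ and $w>0$, let the \emph{box} $\B(w)$ be the set of states $(x,s)$ that satisfy \eqref{eq:track} and
\begin{equation}\label{eq:box}
V(\bar x)\le w^2,\qquad\|\tilde s\|\le\delta w,\qquad\|\tilde x\|\le\delta^2w .
\end{equation}
We write $\lambda\coloneqq1-\epsilon/(4\kappa)$. Our tool is the following statement about a single iteration, proved in Appendix~\ref{app:box}.

\begin{theorem}[Shrinking boxes]\label{th:box}
Let Assumptions~\ref{as:cost}--\ref{as:loc} and \eqref{eq:mu} hold. For every $W>0$ there is $\delta\in(0,1)$ such that, whenever $0<w\le W$ and $0\le\epsilon\le\delta^2$, all entries of $z$ are at least $m/2$ on $\B(w)$ and the iteration \eqref{eq:alg} maps $\B(w)$ into $\B(\lambda w)$.
\end{theorem}

To obtain the main result, it remains to reach the first box.

\begin{theorem}[Convergence of ZO-JADE]\label{th:main}
Let Assumptions~\ref{as:cost}--\ref{as:loc} and \eqref{eq:mu} hold, and let $K$ be any compact set of admissible initial conditions. There are $\bar\epsilon,C>0$ such that, for all $x(0)\in K$ and $\epsilon\in[0,\bar\epsilon]$, ZO-JADE is defined at all times and
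\begin{equation}\label{eq:rate}
\|x_i(t)-\Gamma(\mu)\|\le C\Bigl(1-\frac{\epsilon}{4\kappa}\Bigr)^t\qquad\text{for all $i$ and all $t\ge0$.}
\end{equation}
\end{theorem}

\begin{proof}
Choose $W$ with $V(\bar\xi)<W^2$ for all $\xi\in K$, and take $\delta$ from Theorem~\ref{th:box}.

Fix $\xi\in K$ and run the algorithm from $\xi$ with $\epsilon=0$. Then $x(t)=P^t\xi$, so $\bar x(t)=\bar\xi$ and $\tilde x(t)\to0$. In particular $x(t)$ converges, the last term of \eqref{eq:stilde} tends to zero, and $\rho<1$ gives $\tilde s(t)\to0$. Hence at some time $T$ all three inequalities \eqref{eq:box} hold strictly with $w=W$.

No denominator vanishes in this run, so the first $T$ iterations depend continuously on $(x(0),\epsilon)$ near $(\xi,0)$. There are thus a neighborhood $U_\xi$ of $\xi$ and $\epsilon_\xi\in(0,\delta^2]$ such that, for $x(0)\in U_\xi$ and $\epsilon\in[0,\epsilon_\xi]$, these iterations are defined, are uniformly bounded, and end in $\B(W)$.

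By Theorem~\ref{th:box}, each such run continues forever and lies in $\B(\lambda^{t-T}W)$ at time $t\ge T$. By \eqref{eq:V},
\[
\|x_i(t)-\Gamma\|\le\|\tilde x(t)\|+\|\bar x(t)-\Gamma\|\le\bigl(1+\sqrt{2/m}\bigr)W\lambda^{t-T}\qquad(t\ge T).
\]
The earlier iterates are bounded and $\lambda^T\ge(3/4)^T$, so \eqref{eq:rate} holds on $U_\xi\times[0,\epsilon_\xi]$ with a single constant $C_\xi$. Cover $K$ by finitely many $U_\xi$, and take the smallest $\epsilon_\xi$ and the largest $C_\xi$.
\end{proof}

\begin{remark}
When the algorithm is defined everywhere, $K$ can be any ball, and Theorem~\ref{th:main} is \cite[Theorem~2]{jade} with an explicit rate. As there, $\bar\epsilon$ and $C$ depend on the ball, and decay requires $\epsilon>0$. In general no other compact set can be allowed, because the conclusion at $\epsilon=0$ already contains admissibility. Section~\ref{sec:ex} shows that excluding $\epsilon=0$ would not make the statement true on all balls.
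\end{remark}

\begin{remark}
Suppose that the $f_i$ are strictly convex, so that $\hg^2f_i>0$. If the agents start from a common point, or if the costs are quadratic, the matrix $h$ with rows $\hg^2f_i(x_i)$ is constant along the run with $\epsilon=0$. Then $z(t)=P^th>0$ and the start is admissible. If the $f_i$ are strictly convex and real analytic, as in ridge and regularized logistic regression, almost every start is admissible. Indeed, at $\epsilon=0$ each entry of $z(t)$ is an analytic function of $x(0)$ that is positive at common starting points, so its zero set is null.
\end{remark}

\begin{remark}
One may also threshold the denominator, as is done in \cite{nrc}, and divide by $\max\{z,c\}$ with $0<c\le m/2$. The iteration is then continuous everywhere and is unchanged on the boxes. The same proof gives \eqref{eq:rate} for this variant on every compact set $K$.
\end{remark}

\section{Examples}\label{sec:ex}

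The examples below explain our hypotheses and our choice of $V$. The proof does not depend on them.

We first show that division by zero can occur for smooth, strongly convex local costs. Take $n=2$, $d=1$, $\mu\le1$, $p_{11}=p_{22}=3/4$ and $f_1(u)=f_2(u)=u^2/2+10\sqrt{1+u^2}$. The function $H=\hg^2f$ is at least $1$, tends to $1$ at infinity, and has $H(0)=1+20/(1+\sqrt{1+\mu^2})>9$. From $x(0)=(0,a)^T$ with $\epsilon=0$, the second denominator of agent~1 is
\[
z_1(2)=\tfrac18\bigl(H(a)-H(0)\bigr)+\tfrac34H(a/4)+\tfrac14H(3a/4).
\]
It is positive at $a=0$ and tends to $(9-H(0))/8<0$ as $a\to\infty$, so it is negative at some $a_1>0$. Since $z(1)\ge1$, the quantity $z_1(2)$ is continuous in $(a,\epsilon)$, and both signs persist for small $\epsilon$. Thus for \emph{every} sufficiently small $\epsilon$, some $a\in(0,a_1)$ gives $z_1(2)=0$.

The other two tacit hypotheses are also needed. If $P$ swaps two agents, the graph is connected but $\rho=1$. For $f_i(u)=a_iu^2/2-b_iu$ with $a_i>0$ and $0<\epsilon<1$, the mean then tends to $\frac12(b_1/a_1+b_2/a_2)$, whereas $\Gamma=(b_1+b_2)/(a_1+a_2)$. For Assumption~\ref{as:loc}, take $f_{1,2}(u)=u^2/2\pm u\,\theta(u)$ with $\theta$ unbounded and $\mu$-periodic. Then $f(u)=u^2/2$ but $q_{1,2}=(\mp\theta,1)$, so for $\epsilon>0$ the iterate $x(1)$ is unbounded over a ball of initial conditions.

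Finally, the Lyapunov function $\|\hg f\|^2$ chosen in \cite{jade} can increase along $-N$. Let $f(u)=\frac12u^TAu$ with $A=\left(\begin{smallmatrix}1&3\\3&10\end{smallmatrix}\right)>0$, for which both estimators are exact. At the point where $\nabla f=(1,-1)^T$ we have $N=(1,-0.1)^T$, and the derivative of $\|\nabla f\|^2$ along $-N$ is $-2\nabla f^TAN=2.6>0$. Lemma~\ref{lem:est}(iii) repairs this step.

\section{Conclusion}

The convergence of ZO-JADE follows from a descent inequality for the Bregman divergence of the cost, a one-step inclusion between boxes, and continuity in the step size. The resulting rate depends only on the step size and the condition number. The network and the initial conditions enter through $\bar\epsilon$ and $C$, for which the compactness argument gives no explicit values.

\appendix

\section{Shrinking of the boxes}\label{app:box}

\begin{proof}[Proof of Theorem~\ref{th:box}]
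Let $(x,s)\in\B(w)$, with $w\le W$ and $0\le\epsilon\le\delta^2<1$. The constants in $O(\cdot)$ and the bounded sets below depend only on $W$, $\mu$, $P$ and the costs. They do not depend on $\delta$, $\epsilon$, $w$ or the state.

By \eqref{eq:V} and Lemma~\ref{lem:est}(iii), the vectors $\bar x-\Gamma$, $\nabla V(\bar x)$ and $N(\bar x)$ are $O(w)$. In particular $\bar x$ and all $x_j$ lie in a bounded set, on which the $q_j$ are Lipschitz. From \eqref{eq:track}, \eqref{eq:box} and the linearity of the estimators in the cost,
\[
s_i=\frac1n\sum_{j}q_j(\bar x)+O(\delta w)
=\bigl(\hg^2f(\bar x)\odot\bar x-\hg f(\bar x),\ \hg^2f(\bar x)\bigr)+O(\delta w).
\]
Since $w\le W$, Lemma~\ref{lem:est}(i) gives $z_i\ge m/2$ entrywise once $\delta$ is small. The ratio $R$ is Lipschitz on bounded subsets of $\{z_i\ge m/2\}$, so $R(s_i)=\bar x-N(\bar x)+O(\delta w)$. As $(Px)_i=\bar x+O(\delta^2w)$, the update becomes
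\begin{equation}\label{eq:key}
x_i^+=(Px)_i-\epsilon N(\bar x)+O(\epsilon\delta w).
\end{equation}
All three bounds are read off from this expansion.

The term $\epsilon N(\bar x)$ is common to all agents and creates no disagreement. Hence
\[
\|\tilde x^+\|\le\rho\delta^2w+O(\epsilon\delta w)\le\bigl(\rho+O(\delta)\bigr)\delta^2w .
\]
Next, \eqref{eq:key} gives $x^+-x=O(\delta^2w)$. So $x^+$ also lies in a bounded set, and \eqref{eq:stilde} yields
\[
\|\tilde s^+\|\le\rho\delta w+O(\delta^2w)=\bigl(\rho+O(\delta)\bigr)\delta w .
\]
Last, averaging \eqref{eq:key} gives $\bar x^+=\bar x-\epsilon N(\bar x)+O(\epsilon\delta w)$. By $\nabla^2V\le L_1I$ and Lemma~\ref{lem:est}(iii),
\[
V(\bar x^+)\le V(\bar x)-\epsilon\nabla V(\bar x)^TN(\bar x)+O(\epsilon\delta w^2+\epsilon^2w^2)
\le\Bigl(1-\frac\epsilon\kappa+O(\epsilon\delta)\Bigr)w^2 .
\]
Now $\lambda\ge1-\delta^2/4$ and $\lambda^2\ge1-\epsilon/(2\kappa)$. Since $\rho<1$, for small enough $\delta$ the three right-hand sides are at most $\delta^2\lambda w$, $\delta\lambda w$ and $(\lambda w)^2$. The identity \eqref{eq:track} is preserved, so $(x^+,s^+)\in\B(\lambda w)$.
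\end{proof}

\section{Estimates for the oracles}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
\textit{(i)} By Taylor's formula, $[\hg^2f(u)]_k=\int_{-1}^1(1-|\tau|)\,\partial_k^2f(u+\tau\mu e_k)\,d\tau$. This is an average of numbers in $[m,L_1]$.

\textit{(ii)} Taylor's formula also expresses the bias $\beta\coloneqq\hg f-\nabla f$ as
\[
[\beta(u)]_k=\frac{\mu^2}4\int_{-1}^1(1-|\tau|)^2\,\partial_k^3f(u+\tau\mu e_k)\,d\tau .
\]
The weight has total mass $\mu^2/6$, and $\partial_k^3f$ is bounded by $L_2$ and is $L_3$-Lipschitz. Therefore $\|\beta\|\le\sqrt d\,L_2\mu^2/6$, and $\beta$ is Lipschitz with constant $\sqrt d\,L_3\mu^2/6$, which is at most $m/(2\kappa)$ by \eqref{eq:mu}. The map $u\mapsto u-\nabla f(u)/L_1$ is $(1-1/\kappa)$-Lipschitz, so $u\mapsto u-\hg f(u)/L_1$ is a contraction with constant $1-1/\kappa+1/(2\kappa^2)<1$. Its unique fixed point is the unique zero $\Gamma$ of $\hg f$. Moreover $m\|\Gamma-x^\star\|\le\|\nabla f(\Gamma)\|=\|\beta(\Gamma)\|$.

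\textit{(iii)} Put $p=\nabla V(u)=\nabla f(u)-\nabla f(\Gamma)$ and $r=\beta(u)-\beta(\Gamma)$. Then $\hg f(u)=p+r$, because $\hg f(\Gamma)=0$. By \eqref{eq:V}, $\|r\|\le\frac m{2\kappa}\|u-\Gamma\|\le\frac1{2\kappa}\|p\|$. Part \textit{(i)} now gives $\|N(u)\|\le2\|p\|/m$ and
\[
p^TN(u)\ge\frac{\|p\|^2}{L_1}-\frac{\|p\|\,\|r\|}m\ge\frac{\|p\|^2}{2L_1}\ge\frac{V(u)}\kappa,
\]
where the last step is \eqref{eq:V} again.
\end{proof}

\end{document}
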